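\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\let\scr\mathscr
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\tP{\tilde{\mathbf{P}}}
\def\tE{\tilde{\mathbf{E}}}
\def\Var{\mathop{\mathbf{Var}}\nolimits}
\def\RR{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\ee{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\cC{\mathcal{C}}
\def\essinf{\mathop{\mathrm{ess\,inf}}}
\def\Proof{\noindent\textit{Proof.} }
\def\Qed{\hfill$\Box$\bigskip}

\begin{document}
\title{Poisson Versus Self-Exciting:\\ The Exact Loss of Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process of known intensity, observed on $[0,T]$, is tested against
stationary self-exciting processes with unknown exciting function. Dachian and
Kutoyants showed that the test based on the number of events is maximin in an
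iterated limit, for contiguous alternatives with bounded and compactly
supported exciting functions. We remove these restrictions and prove that its
largest loss of guaranteed power is of exact order $T^{-3/4}$. We find the
constant, describe the best guaranteed power functions attainable to this
order, and show that no test has a uniform loss of smaller order. Against fixed
alternatives the same test has the best error exponent.
\end{abstract}

\section{Introduction}

Suppose that the events $\{t_i\}$ of a stationary point process are recorded on
$[0,T]$, and let $X_t$ be their counting process. The usual model for events
which trigger further events is the self-exciting process of Hawkes (1971),
with intensity function
\begin{equation}
\label{model}
S(t,\omega)=S_*+\rho H_t,\qquad H_t=\int_{-\infty}^{t-}h(t-s)\dd X_s .
\end{equation}
Here $\rho\in[0,1)$ is the branching ratio, and $h$ is the probability density
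on $\RR_+$ of the delay between an event and an event triggered by it. We want
to decide between $\rho=0$ (Poisson process) and $\rho>0$ when $S_*$ is known
and $h$ is not. A test is then judged by its \textsl{guaranteed power}, the
infimum of its power over $h$ for a given $\rho$. Its \textsl{loss} is the
amount by which this falls short of the best guaranteed power for that $\rho$.

This problem was studied by Dachian and Kutoyants (2006). Their main result
(Theorem 2) concerns the \textsl{counting test}, which rejects for large $X_T$.
They assume that $\rho\sqrt T$ is bounded, that the functions $\rho\sqrt T\,h$
are bounded by a common constant, and that $h$ vanishes outside $[0,N]$. They
show that the loss tends to zero if first $T\to\infty$ and then $N\to\infty$.
Later tests for self-exciting processes concern parametric models (Lotz (2024),
Bonnet \textit{et al.} (2024), Kling and Vetter (2024)). The minimax results of
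Fromont \textit{et al.} (2011) are for inhomogeneous Poisson alternatives.
Herrera-Mar\'in (2026) found minimax rates for estimating $\rho$ with $S_*$
unknown, using the fact that slow excitation resembles an increase of $S_*$. We
know of no refinement of the theorem of Dachian and Kutoyants.

In regular parametric problems the loss of an efficient test is typically of
order $T^{-1}$. See Pfanzagl and Wefelmeyer (1978), who also give an
asymptotically complete class of tests, Bickel \textit{et al.} (1981), and, for
Poisson processes, Fazli (2007). In semiparametric estimation the second order
term is known to be larger and to involve a nonparametric extremal problem
(Dalalyan \textit{et al.} (2006)). We meet a similar effect in testing.

In this work $\rho$ ranges over the whole of $[0,1)$, and $h$ need not be
bounded or have bounded support. Take $S_*=1$. We prove that the largest loss
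of the counting test over the densities supported by $[0,N]$ lies between two
constant multiples of
$$
N^{-1}+T^{-3/4},
$$
simultaneously for all $1\le N\le\infty$ and all large $T$ (Theorem~\ref{T1}).
The upper bound implies the theorem of Dachian and Kutoyants (Remark~1). Over
the class of all densities the loss is, uniformly in $\rho$,
$$
\frac{2\sqrt2}{3}\;r\,\sqrt{(r-z)_+}\;\varphi(r-z)\;T^{-3/4}+o(T^{-3/4}),
\qquad r=\rho\sqrt T,
$$
where $\varphi$ is the Gaussian density and $z$ is the Gaussian critical value.
For a given $r$ this loss is recovered by adding to $X_T$ a count of pairs of
events with a triangular weight. Corrections by pair counts form an
asymptotically complete class (Theorem~\ref{T2}). It follows that the order
$T^{-3/4}$ cannot be improved uniformly in $\rho$ by any test, and we
characterize the best constant (Theorem~\ref{T3}). For fixed $\rho$ the
counting test has the best error exponent (Theorem~\ref{T4}).

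The exponent $3/4$ has a simple explanation. Clustering increases the variance
of $X_T$, which changes the power by a term of order $T^{-1/2}$. Delays of
order $N$ carry a fraction $N/T$ of the related pairs across the ends of
$[0,T]$, and so modify this term by $NT^{-3/2}$. On the other hand, the
positions of the events then contain information of order $N^{-1}$. The two
effects balance at $N=T^{3/4}$.

\section{Preliminaries}

We choose the unit of time so that $S_*=1$. In general, $T$ and $N$ are to be
replaced by $S_*T$ and $S_*N$. The level $\varepsilon\in(0,1)$ is fixed, $\Phi$
and $\varphi$ are the distribution function and the density of
$\mathcal N(0,1)$, and throughout
$$
z=\Phi^{-1}(1-\varepsilon),\qquad r=\rho\sqrt T,\qquad G(r)=r\,\varphi(r-z).
$$
Indicators are denoted by $\chi$. The symbols $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ refer to $\mathcal L^2(\RR_+)$, while $\|\cdot\|_p$ is the norm of
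a random variable, with $p\ge2$ arbitrary. The constants $C$, and those in
$O(\cdot)$, depend only on $\varepsilon$, on $p$ and on a number $A_0\ge1$
appearing below. We always take $T$ large enough.

We first recall the construction of the stationary process \eqref{model} by
Hawkes and Oakes (1974). Immigrants arrive according to a Poisson process of
intensity one on $\RR$. Each point has a Poisson number of children with mean
$\rho$, born after independent delays of density $h$. An immigrant and its
descendants make up a \textsl{cluster} $\cC$. The clusters form a Poisson
process on the space of finite subsets of $\RR$, whose mean measure we denote
by $Q$. The size $Z$ of a cluster has the Borel law
$\Pb\{Z=j\}=\ee^{-\rho j}(\rho j)^{j-1}/j!\le(\ee\rho)^{j-1}$. By translation
invariance, for nonnegative functions $a$ and $f$,
\begin{equation}
\label{camp}
\int a(|\cC|)\sum_{x\in\cC}f(x)\;Q(\mathrm d\cC)
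=\Ex[Z\,a(Z)]\int_\RR f(x)\dd x .
\end{equation}
In particular the mean intensity is $1/(1-\rho)$. For $\rho\le1/4$ we have
\begin{equation}
\label{borel}
\Ex\left[Z^p\chi_{\{Z\ge j\}}\right]\le C\rho^{\,j-1},\qquad j=1,2,3.
\end{equation}
The clusters of size one form a Poisson process of intensity $\ee^{-\rho}$. The
points of the other clusters form an independent stationary process $Y$.

The $j$-th cumulant of $\int f\dd X$ is $\int(\sum_{x\in\cC}f(x))^j\dd Q$. By
\eqref{camp} its modulus is at most $\Ex Z^j\int|f|^j$. Therefore, for
$\rho\le1/4$ and integrable $f$ with $|f|\le b$ and $\int f^2\le b^2$,
\begin{equation}
\label{lin}
\Bigl\|\int f\dd X-\Ex\int f\dd X\Bigr\|_p\le Cb,\qquad
\Var\int f\dd Y\le C\rho\, b^2,
\end{equation}
and the first bound holds for $Y$ too. For a square integrable functional $F$
of the clusters we have the Poincar\'e inequality (Last and Penrose (2018),
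Theorem 18.7)
\begin{equation}
\label{poinc}
\Var F\le\int\Ex\,(D_\cC F)^2\;Q(\mathrm d\cC),
\end{equation}
where $D_\cC F$ is the increment of $F$ when the cluster $\cC$ is added. If $X$
is Poisson of intensity one on $\RR_+$, $\pi_t=X_t-t$ and $f$ is predictable,
then Kunita's inequality (Applebaum (2009), Theorem 4.4.23) gives
\begin{equation}
\label{kun}
\Bigl\|\int_0^{s}f_t\dd\pi_t\Bigr\|_p\le C\sqrt s\;\sup_t\|f_t\|_p,
\qquad s\ge1 .
\end{equation}

Since $X_T$ is a lattice variable, our tests are randomized by means of the
function
$$
\psi(x)=\min\{1,(1+x)_+\}=\Pb\{x+U>0\},
$$
where $U$ is uniform on $(0,1)$. The first lemma is a uniform version of the
classical Edgeworth expansion.

\begin{lemma}
\label{L1}
Let $\xi=\sum_{j\ge1}j\,\xi_j$, where the $\xi_j$ are independent Poisson
variables with means $\nu_j$, and put $\kappa_i=\sum_jj^i\nu_j$. If
$\nu_1\ge T/2$ and $\kappa_4\le2T$, then uniformly in $x\in\RR$
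$$
\Ex\,\psi(\xi-x)=\Phi(y)+\frac{\kappa_3}{6\kappa_2^{3/2}}\,\varphi''(y)
+O(T^{-1}),\qquad y=\frac{\kappa_1+1/2-x}{\sqrt{\kappa_2}} .
$$
\end{lemma}

\Proof The left side is $\Pb\{\xi+U>x\}$. The characteristic function $f$ of
$\xi+U-\kappa_1-1/2$ satisfies
$|f(t)|\le|2t^{-1}\sin(t/2)|\,\ee^{-T\sin^2(t/2)}$. Put
$f_0(t)=\ee^{-\kappa_2t^2/2}(1+\kappa_3(\ii t)^3/6)$. By the inversion formula
the error is at most $\int|f-f_0|\,|t|^{-1}\dd t$. For $|t|\le T^{-1/3}$,
Taylor's formula gives $|f-f_0|\le C(t^2+Tt^4+T^2t^6)\,\ee^{-Tt^2/4}$, which
contributes $O(T^{-1})$. For an integer $l\ne0$, the integral of $|f(t)/t|$
over $|t-2\pi l|\le\pi$ is at most
$Cl^{-2}\int|s|\,\ee^{-Ts^2/\pi^2}\dd s\le Cl^{-2}T^{-1}$. The remaining
integrals of $|f/t|$ and $|f_0/t|$ are exponentially small in $T^{1/3}$. \Qed

\begin{lemma}
\label{L2}
For all $\rho\in[0,1)$, all densities $h$ and all $K\ge0$, the process
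\eqref{model} satisfies
$$
\Pb\bigl\{X_T\le T+K\sqrt T\bigr\}\le
\exp\{Kr-T(\rho-\ln(1+\rho))\}\le\ee^{Kr-r^2/4}.
$$
\end{lemma}

\Proof Put $s=\ln(1+\rho)-\rho^2/(1+\rho)\in[0,\rho]$. The number
$y=\Ex\,\ee^{-sZ}$ is the unique root in $[0,1]$ of $y=\ee^{-s+\rho(y-1)}$, so
$y=1/(1+\rho)$. If a cluster of size $Z$ has $j$ points in $[0,T]$, then
$1-\ee^{-sj}\ge(j/Z)(1-\ee^{-sZ})$ by concavity. Hence \eqref{camp} gives
$\ln\Ex\,\ee^{-sX_T}\le-T(1-y)$. It remains to apply Markov's inequality and
$\rho-\ln(1+\rho)\ge\rho^2/4$. \Qed

With a function $w$ on $\RR_+$ we associate the symmetric kernel on $[0,T]^2$
$$
k_w(x,y)=w(|x-y|)-\bar w(x)-\bar w(y)+\frac1T\int_0^T\bar w(s)\dd s,
$$
where $\bar w(x)=T^{-1}\int_0^Tw(|x-y|)\dd y$. Suppose that
\begin{equation}
\label{wAN}
|w|\le A/N,\qquad\int|w|\le A,\qquad1\le N\le T .
\end{equation}
Then $|k_w(x,y)-w(|x-y|)|\le6A/T$, and
\begin{equation}
\label{ker}
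\int_0^Tk_w(x,y)\dd y=0,\qquad|k_w|\le\frac{7A}N,\qquad
\int_0^Tk_w(x,y)^2\dd y\le\frac{CA^2}N .
\end{equation}
If in addition $w$ vanishes outside $[0,N]$, then
\begin{equation}
\label{ker2}
\frac12\iint k_w^2=\int_0^Nw(t)^2(T-t)\dd t+O(A^2)=T\|w\|^2+O(A^2).
\end{equation}
From now on $\tau_1,\tau_2,\ldots$ are independent and uniform on $[0,T]$.

\begin{lemma}
\label{L3}
Let $w$ satisfy \eqref{wAN}. Let $f$ be a random function, independent of the
$\tau_i$, with $\int_0^Tf=0$ and $\sup_x\|f(x)\|_p\le CA/\sqrt N$. Then
$$
M_n=\sum_{j\le n}f(\tau_j)+\sum_{i<j\le n}k_w(\tau_i,\tau_j)
$$
is a martingale given $f$, and for $0\le n'\le n$
$$
\|M_n-M_{n'}\|_p\le CA\sqrt{(n-n')(1+n/T)/N}.
$$
\end{lemma}

\Proof The martingale property follows from \eqref{ker}. Given $\tau_j$, the
terms of $\sum_{i<j}k_w(\tau_i,\tau_j)$ are independent, centered, bounded by
$7A/N$ and of variance at most $CA^2/(NT)$. By Rosenthal's inequality,
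$\|M_j-M_{j-1}\|_p^2\le CA^2(1+j/T)/N$. By the inequalities of Burkholder and
Minkowski, $\|M_n-M_{n'}\|_p^2\le C\sum_{n'<j\le n}\|M_j-M_{j-1}\|_p^2$. \Qed

\section{Alternative with a given delay density}

We observe $X^T=\{X_t,\,0\le t\le T\}$ and test
\begin{eqnarray*}
&&{\scr H}_0:\qquad\rho=0,\\
&&{\scr H}_1:\qquad0<\rho<1 .
\end{eqnarray*}
The expectations are denoted by $\Ex_0$ and $\Ex_{\rho,h}$, and
${\scr K}_\varepsilon$ is the class of tests $\phi=\phi(X^T)\in[0,1]$ with
$\Ex_0\phi\le\varepsilon$. In this section $h$ is given, but the estimates are
uniform in $h$.

Introduce the counting test and its correction by pairs:
\begin{align*}
\hat\phi_T&=\psi(X_T-q),\\
\phi_T^w&=\psi\bigl(X_T+\max\{V_w,-\sqrt T\}-q-d\bigr),\qquad
V_w=\sum_{0<t_i<t_j\le T}k_w(t_i,t_j).
\end{align*}
The constants $q$ and $d$ are chosen so that both tests have size exactly
$\varepsilon$. By Lemma~\ref{L1}, $q=T+z\sqrt T+O(1)$. Put
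$$
\mu(h)=\int_0^\infty\min(t,T)\,h(t)\dd t .
$$

\begin{proposition}
\label{P1}
Let $0\le r\le3\sqrt{\ln T}$. There is a number $b_T(\rho)$ such that for every
density $h$
\begin{equation}
\label{pow1}
\Ex_{\rho,h}\hat\phi_T=b_T(\rho)+G(r)(r-z)\,T^{-3/2}\mu(h)+O(T^{-9/10}).
\end{equation}
If $|w|\le(A/N)\chi_{[0,N]}$ with $A\le A_0$ and $1\le N\le A_0T^{3/4}$, then
$d=O(\sqrt T)$, and for every density $h$
\begin{equation}
\label{pow2}
\Ex_{\rho,h}\phi_T^w-\Ex_{\rho,h}\hat\phi_T
=G(r)\Bigl(\langle w,h\rangle-\frac12\|w\|^2\Bigr)+O(\alpha),
\end{equation}
where $\alpha=A^2(1+r)^2N^{-3/2}+N^{-1}T^{-1/20}$.
\end{proposition}

\Proof Apply Lemma~\ref{L1} to $X_T$, with $\xi_j$ the number of clusters
having $j$ points in $[0,T]$. By \eqref{camp} and \eqref{borel},
$\nu_1\ge T\ee^{-\rho}$, $\kappa_1=T/(1-\rho)$, and $\kappa_3,\kappa_4$ are
$T(1+O(\rho))$. The difference $\kappa_2-\kappa_1$ is the mean number of
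ordered pairs of distinct points of $[0,T]$ lying in the same cluster. A
cluster has size two with probability $\rho\ee^{-2\rho}$, and its delay then
has density $h$. So
$$
\kappa_2=\kappa_1+2\rho\ee^{-2\rho}(T-\mu(h))+O(\rho^2T)
=T\bigl(1+3\rho-2\rho\mu(h)/T+O(\rho^2)\bigr).
$$
Thus $y=y_0(1+\rho\mu(h)/T+O(\rho^2))$, where
$$
y_0=\frac{\kappa_1+1/2-q}{\sqrt{T(1+3\rho)}}=r-z+O(T^{-1/2}\ln T)
$$
does not depend on $h$. This gives \eqref{pow1} with
$b_T(\rho)=\Phi(y_0)+\varphi''(y_0)/(6\sqrt T)$.

We turn to \eqref{pow2}. Write $k=k_w$ and $\sigma=\sqrt{T/N}$, and note that
$T^{-4/5}=O(\alpha)$. As $\Ex_0V_w^2=\frac12\iint k^2\le CT$, Chebyshev's
inequality gives $d=O(\sqrt T)$.

\medskip\noindent\textit{Step 1. Decomposition.} Let $n_1$ be the number of
points of $Y$ in $[0,T]$, let $J$ be the sum of $k$ over their unordered pairs,
and put $f(x)=\int_0^Tk(x,y)\dd Y_y$. The other observed points can be written
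as $\tau_1,\ldots,\tau_{n_0}$, where $n_0$ is Poisson with mean $T\ee^{-\rho}$
and $n_0$, $(\tau_i)$, $Y$ are independent. By \eqref{ker} and \eqref{lin},
$f(x)$ is centered, $\Ex f(x)^2\le CA^2\rho/N$, and Lemma~\ref{L3} applies. We
have
$$
X_T=n_0+n_1,\qquad V_w=J+M_{n_0},\qquad\Ex n_1+\Var n_1\le C\rho T .
$$

Pairs from different clusters contribute to $\Ex J$ a multiple of $\iint k=0$.
Pairs forming a cluster of size two contribute
$$
\rho\ee^{-2\rho}\int_0^Th(t)\int_0^{T-t}k(x,x+t)\dd x\dd t
=\rho\ee^{-2\rho}\bigl(T\langle w,h\rangle+O(A)\bigr).
$$
Pairs within larger clusters contribute $O(A\rho^2T/N)$ by \eqref{borel}.
Adding to $Y$ a cluster with $j$ points in $[0,T]$ changes $J$ by a variable
whose norm $\|\cdot\|_2$ is at most $CA(j^2/N+j\sqrt{\rho/N})$. Hence, by
\eqref{poinc}, \eqref{camp} and \eqref{borel},
\begin{equation}
\label{J}
\begin{gathered}
T^{-1/2}\,\Ex J=r\langle w,h\rangle+O(\alpha),\qquad
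\Var J\le CA^2\sigma^2(\rho/N+\rho^2),\\
\|J\|_2\le CA(1+r)\sqrt T/N .
\end{gathered}
\end{equation}
In particular
$\Pb\{V_w<-\sqrt T\}\le4T^{-1}\Ex J^2+8T^{-3/2}\Ex|M_{n_0}|^3=O(\alpha)$. So the
truncation in $\phi_T^w$ can be ignored.

\medskip\noindent\textit{Step 2. Decoupling.} Put
$$
n^*=\lfloor q+d\rfloor-\min(n_1,\lfloor T^{2/3}\rfloor),\qquad M=M_{n^*}.
$$
Unlike $M_{n_0}$, the variable $M$ does not involve $n_0$. Let $\delta=1/120$
and consider the event on which $n_0\le2T$, $n_1\le T^{2/3}$,
$|J|\le T^\delta\sigma$ and
$$
|M_n-M_{n'}|\le T^\delta\sqrt{|n-n'|/N}\qquad\text{for all }n,n'\le2T .
$$
Its complement has probability $O(\alpha)$. For the first three conditions this
follows from Chebyshev's inequality and \eqref{J}. For the last one, use
Lemma~\ref{L3} with large $p$ and sum over $n,n'$.

On this event $|J+M_n|\le3T^\delta\sigma$ for $n\le2T$, and $X_T-q-d$ differs
from $n_0-n^*$ by less than one. If $|n_0-n^*|>4T^\delta\sigma$, replacing
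$M_{n_0}$ by $M$ does not change the value of $\psi$. Otherwise
$$
|M_{n_0}-M|\le\zeta:=2T^{3\delta/2}\sqrt{\sigma/N},\qquad
\frac\zeta{\sqrt T}=\frac{2T^{1/80}}N\Bigl(\frac NT\Bigr)^{1/4}=O(\alpha).
$$
In both cases $\psi(X_T+V_w-q-d)$ lies between the two values
$\psi(X_T+J+M-q-d\pm\zeta)$.

We now integrate over $n_0$. By Lemma~\ref{L1},
$\Ex\psi(n_0+x-q)=F(x)+O(T^{-1})$, where $F$ is the smooth function given
there. It satisfies $|F^{(j)}|\le CT^{-j/2}$ for $j=1,2,3$. With $J'=J-d$ we
obtain
\begin{equation}
\label{dec}
\Ex_{\rho,h}\phi_T^w-\Ex_{\rho,h}\hat\phi_T
=\Ex\bigl[F(n_1+J'+M)-F(n_1)\bigr]+O(\alpha).
\end{equation}

\medskip\noindent\textit{Step 3. Expansion.} The index
$n^*=T(1+O(T^{-1/3}))$ is a function of $Y$. Hence $\Ex(M\,|\,Y)=0$ and
$\|M\|_p\le\|M_{\lfloor2T\rfloor}\|_p\le CA\sigma$. By orthogonality and
\eqref{ker2},
$$
\frac{\Ex M^2}T=\Ex\left[\binom{n^*}2\frac1{T^3}\iint k^2
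+\frac{n^*}{T^2}\int_0^Tf^2\right]=\|w\|^2+O(\alpha).
$$
For $\rho=0$ we have $n_1=J=0$, and the left side of \eqref{dec} vanishes. So
$F(-d)-F(0)=O(N^{-1}(A+T^{-1/20}))$. Since $d=O(\sqrt T)$, the function
$\sqrt TF'$ is bounded away from zero between $0$ and $-d$. Therefore
$|d|\le C\sqrt TN^{-1}(A+T^{-1/20})$. For general $\rho$, \eqref{J} now gives
$$
\|J'\|_2\le C\sqrt T\,N^{-1}\bigl(A(1+r)+T^{-1/20}\bigr).
$$

By Taylor's formula the bracket in \eqref{dec} equals
$$
F'(n_1)(J'+M)+\tfrac12F''(n_1)M^2
+O\bigl(T^{-3/2}|M|^3+T^{-1}|J'|(|J'|+|M|)\bigr).
$$
The remainder has mean $O(\alpha)$, and $\Ex F'(n_1)M=0$. In the two other
terms we replace $n_1$ by $\Ex n_1$. By the Cauchy--Schwarz inequality this
costs $O(\sqrt\rho\,(1+r)/N)=O(\alpha)$. Up to $O(T^{-1/3})$,
$\sqrt TF'(\Ex n_1)$ equals $\varphi(r-z)$ and $TF''(\Ex n_1)$ equals
$(z-r)\varphi(r-z)$. Thus \eqref{dec} is
$$
\varphi(r-z)\Bigl(r\langle w,h\rangle-\frac d{\sqrt T}
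+\frac{z-r}2\,\|w\|^2\Bigr)+O(\alpha).
$$
The case $r=0$ shows that $d/\sqrt T=z\|w\|^2/2+O(\alpha)$, and \eqref{pow2}
follows. \Qed

Both tests equal one when $X_T>T+C\sqrt T$. So Lemma~\ref{L2} gives, for all
$\rho\in[0,1)$, all $h$ and all $w$ as in Proposition~\ref{P1},
\begin{equation}
\label{far}
1-\Ex_{\rho,h}\hat\phi_T\le C\ee^{-r^2/5},\qquad
1-\Ex_{\rho,h}\phi_T^w\le C\ee^{-r^2/5}.
\end{equation}

To bound the power of an arbitrary test we add the unobserved past to the
observations. Let $h$ be bounded, with bounded support. Under a measure $\tP$,
let the points of $X$ on $(-\infty,0]$ follow the stationary law \eqref{model},
and let those on $(0,T]$ be $\tau_1,\ldots,\tau_{X_T}$. Here $X_T$ is Poisson
with mean $T$, and the past, $X_T$ and $(\tau_i)$ are independent. Put
$$
L=\exp\Bigl\{\int_0^T\ln(1+\rho H_t)\dd X_t-\rho\int_0^TH_t\dd t\Bigr\}.
$$
By the likelihood ratio formula (Jacod (1975)), applied given the past, $X$ has
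the stationary law on $(-\infty,T]$ under $L\cdot\tP$. Denote
$$
m=\lfloor q\rfloor,\qquad\Delta=X_T-m,\qquad\theta=\ln(1+\rho),\qquad
c=\ee^{\theta m-\rho T}.
$$
As in Bickel \textit{et al.} (1981), we compare powers through the
Neyman--Pearson inequality
\begin{equation}
\label{NP}
\Ex_{\rho,h}(\phi-\hat\phi_T)\le\tE\bigl[(\phi-\hat\phi_T)(L-c)\bigr],
\qquad\phi\in{\scr K}_\varepsilon .
\end{equation}
Uniformly in $r\le3\sqrt{\ln T}$ we have $\ln c=rz-r^2/2+o(1)$. So $c\le C$ and
\begin{equation}
\label{cth}
c\,\theta\,\varphi(z)=T^{-1/2}G(r)(1+o(1)).
\end{equation}
We also write $W(w)=\sum_{i<j\le m}k_w(\tau_i,\tau_j)$.

\begin{proposition}
\label{P2}
Let $2\le N\le A_0T^{3/4}$, $0<r\le3\sqrt{\ln N}$ and $\sigma=\sqrt{T/N}$. Let
$h\le A_0/N$ be a density with bounded support. Then under $\tP$
$$
L=c\,\exp\{\theta(\Delta+W+\eta)\},
$$
where $W$ is independent of $\Delta$, $\|W\|_p\le C\sigma$, and the event
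$\Omega=\{|W|\le\sigma N^{1/4},\ |\eta|\le\sigma N^{-1/8}\}$ satisfies
\begin{equation}
\label{bad}
\tP(\Omega^c)\le CN^{-p},\qquad\tE[L\chi_{\Omega^c}]\le C(N^{-2}+T^{-1}).
\end{equation}
One can take $W=W(h)$ if $h$ vanishes outside $[0,N]$, and $W=0$ if $h\le1/T$.
\end{proposition}

\Proof Call a variable \textsl{negligible} if its norm $\|\cdot\|_p$ is
$O(\sigma N^{-1/7})$ for every $p$. Since $N^{1/6}\le C\sigma$, variables of
norm $O((1+r)^2)$ are negligible. Write $H_t-1=\xi_t=\xi_t'+\xi_t''$, where
$$
\xi_t'=\int_0^{t-}h(t-s)\dd\pi_s,\qquad
\xi_t''=\int_{-\infty}^0h(t-s)\,(\mathrm dX_s-\mathrm ds).
$$
We have $0\le\tE\xi_t''\le2\rho\le C/\sqrt N$. By \eqref{lin}, used with
$\rho=0$ for $\xi'$,
$$
\|\xi_t'\|_p+\|\xi_t''\|_p\le\frac C{\sqrt N},\qquad
\Bigl\|\int_0^T\xi_t'\dd t\Bigr\|_p+\Bigl\|\int_0^T\xi_t''\dd t\Bigr\|_p
\le C(1+r)\sqrt T .
$$
For the second bound, note that the function $s\mapsto\int_0^Th(t-s)\dd t$ is
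at most one and has integral $T$.

As $\xi_t\ge-1$, we have
$\ln(1+\rho H_t)=\theta+\rho\xi_t/(1+\rho)+O(\rho^2\xi_t^2)$. Hence
$\theta^{-1}\ln(L/c)$ differs from $\Delta+\int_0^T\xi\dd\pi$ by at most
$$
C\rho\Bigl(\Bigl|\int_0^T\xi\dd\pi\Bigr|+\Bigl|\int_0^T\xi\dd t\Bigr|
+\int_0^T\xi^2\dd X\Bigr).
$$
By \eqref{kun} this has norm $O((1+r)^2+r\sigma/\sqrt N)$, so it is negligible.

In the double integral $\int_0^T\xi'\dd\pi$ replace $h(t-s)$ by $k_h(s,t)$. The
kernels differ by $O(1/T)$, so by \eqref{kun}, applied twice, the change has
norm $O(1)$. By \eqref{ker} the new integral is
$\sum_{i<j\le X_T}k_h(\tau_i,\tau_j)$. Next put
$\bar\xi=T^{-1}\int_0^T\xi_t''\dd t$ and $f=\xi''-\bar\xi$. Then
$$
\int_0^T\xi''\dd\pi=\sum_{j\le X_T}f(\tau_j)+\bar\xi\,\pi_T,\qquad
\|\bar\xi\,\pi_T\|_p\le C(1+r).
$$
So $\int_0^T\xi\dd\pi-M_{X_T}$ is negligible, where $M_n$ is the martingale of
Lemma~\ref{L3} with $w=h$. That lemma, applied given $X_T$, shows that
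$\|M_{X_T}-M_m\|_p\le C\sigma T^{-1/4}$. Thus for $W=M_m$ the remainder $\eta$
is negligible, and Markov's inequality gives the first bound in \eqref{bad}.

If $h$ vanishes outside $[0,N]$, then $\xi_t''=0$ for $t>N$. By \eqref{kun},
$\int\xi''\dd\pi$ has norm $O(1)$, and we may take $f=0$. If $h\le1/T$, then
$\|\xi_t\|_p\le C(1+r)/\sqrt T$ by \eqref{lin}, and the whole of
$\int\xi\dd\pi$ is negligible.

It remains to prove the second bound in \eqref{bad}. Put
$I=\int_0^TH_t^2\dd t$. The variable $L^2\ee^{-\rho^2I}$ is the stochastic
exponential corresponding to the intensity $(1+\rho H_t)^2$, so its mean is at
most one. By the Cauchy--Schwarz inequality, for any $K>0$,
$$
\tE[L\chi_{\Omega^c}]\le\ee^{Kr^2/2}\,\tP(\Omega^c)^{1/2}
+\tE[L\chi_{\{I>KT\}}].
$$
The last term is a probability under the stationary law. Under this law
$\|H_t\|_2\le C$, so $\Ex I\le CT$. Adding a cluster $\cC$ increases $H_t$ by
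$H_t^\cC=\sum_{x\in\cC}h(t-x)\le A_0|\cC|$, and $\int H_t^\cC\dd t\le|\cC|$.
Therefore $\|D_\cC I\|_2^2\le C|\cC|^3\int_0^TH_t^\cC\dd t$, and $\Var I\le CT$
by \eqref{poinc} and \eqref{camp}. For a large constant $K$ the last term is
thus $O(T^{-1})$. Since $\ee^{Kr^2/2}\le N^{9K/2}$, the first term is
$O(N^{-2})$ when $p$ is large. \Qed

\begin{lemma}
\label{L4}
Let $\phi$ be a test and $0\le K\le\infty$. Put
$g=(\phi-\hat\phi_T)\chi_{\{|\Delta|\le K\}}$ and
$\bar p=\max_{|j|\le K}\tP\{\Delta=j\}$. Then $g\Delta\le0$, and for every $W$
independent of $\Delta$
\begin{align}
\tE[gW]-\tE|g\Delta|&\le\bar p\;\tE\bigl(W^2/2+|W|\bigr),\label{g1}\\
\tE\bigl[|g|\,(|W|-|\Delta|)_+\bigr]&\le\bar p\;\tE\bigl(W^2+2|W|\bigr).
\label{g2}
\end{align}
\end{lemma}

\Proof The test $\hat\phi_T$ equals $1$ for $\Delta>0$ and $0$ for $\Delta<0$,
so $g\Delta\le0$. Hence
$gW-|g\Delta|\le|g|(|W|-|\Delta|)_+\chi_{\{W\Delta\le0\}}$. Both bounds follow
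from $|g|\le\chi_{\{|\Delta|\le K\}}$ by conditioning on $W$, because
$\sum_{j\ge0}(x-j)_+\le x^2/2+x$ for $x\ge0$. \Qed

\section{One-sided nonparametric alternative}

Now $h$ is unknown. Let ${\scr D}_N$ be the set of all probability densities
vanishing outside $[0,N]$, and ${\scr D}_\infty$ the set of all densities on
$\RR_+$.

\bigskip\noindent\textbf{Definition 1.} The \textsl{guaranteed power} of a
test $\phi$, the \textsl{maximin power} and the \textsl{loss} of $\phi$ are
\begin{gather*}
B_T(\rho,N,\phi)=\inf_{h\in{\scr D}_N}\Ex_{\rho,h}\phi,\qquad
B_T^*(\rho,N)=\sup_{\phi\in{\scr K}_\varepsilon}B_T(\rho,N,\phi),\\
R_T(\rho,N,\phi)=B_T^*(\rho,N)-B_T(\rho,N,\phi).
\end{gather*}
The argument $N$ is omitted when $N=\infty$.

\begin{theorem}
\label{T1}
There are positive constants $c_1$, $c_2$ and $T_0$, depending only on
$\varepsilon$, such that for all $T\ge T_0$ and all $1\le N\le\infty$
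$$
c_1\bigl(N^{-1}+T^{-3/4}\bigr)\le\sup_{0\le\rho<1}R_T(\rho,N,\hat\phi_T)
\le c_2\bigl(N^{-1}+T^{-3/4}\bigr).
$$
\end{theorem}

\Proof Put $N'=\min(N,T^{3/4})$ and $N''=\min(N,T)$. The upper bound follows
from the more precise inequality
\begin{equation}
\label{upper}
R_T(\rho,N,\hat\phi_T)\le\frac{C(1+r)G(r)}{N'}
+C\bigl(N'^{\,-9/5}+T^{-9/10}\bigr).
\end{equation}
This is trivial for $N'<2$ or $r=0$, and follows from \eqref{far} for
$r>3\sqrt{\ln N'}$. In the remaining case let $h$ be the uniform density on
$[0,N']$ if $r\ge z$, and on $[N''-N',N'']$ if $r<z$. On ${\scr D}_N$ the
functional $\mu$ takes values in $[0,N'']$, and $T^{-3/2}N'\le1/N'$. So by
\eqref{pow1}
$$
\Ex_{\rho,h}\hat\phi_T\le B_T(\rho,N,\hat\phi_T)+G(r)|r-z|/N'+O(T^{-9/10}).
$$

Let $\phi\in{\scr K}_\varepsilon$ and $g=\phi-\hat\phi_T$, and apply
Proposition~\ref{P2} with $N'$ in place of $N$. On $\Omega$ the product
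$g(L-c)$ can be positive only if $|\Delta|<|W|+\sigma$. In that case
$\theta|\Delta+W+\eta|\le4rN'^{\,-1/4}\le C$. Hence on $\Omega$
$$
g(L-c)\le Cc\,\theta\,|g|\,(|W|+\sigma-|\Delta|)_+ .
$$
Use \eqref{g2} for the variable $|W|+\sigma$, with $\bar p\le C/\sqrt T$.
Together with \eqref{NP}, \eqref{cth} and \eqref{bad} this gives
$$
\Ex_{\rho,h}\phi\le\Ex_{\rho,h}\hat\phi_T+CG(r)/N'+C(N'^{\,-2}+T^{-1}).
$$
As $B_T(\rho,N,\phi)\le\Ex_{\rho,h}\phi$, we obtain \eqref{upper}.

For the lower bound take $r=z_++1$ and $w=(A/N')\chi_{[0,N']}$ with
$0<A\le1$. Then $w(t)+(r-z)T^{-3/2}\min(t,T)\ge A/N'$ for all $0\le t\le N$. By
Proposition~\ref{P1}, $B_T(\rho,N,\hat\phi_T)=b_T(\rho)+O(T^{-9/10})$ and
$$
B_T(\rho,N,\phi_T^w)-B_T(\rho,N,\hat\phi_T)\ge
\frac{G(r)A-CA^2-CT^{-1/20}}{N'} .
$$
It suffices to fix $A$ small and then $T_0$ large. \Qed

\noindent\textit{Remark 1.} Theorem 2 of Dachian and Kutoyants (2006) is
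recovered as follows. For fixed $N$ and large $T$, the above proof bounds the
power of the competing test only at the uniform density on $[0,N]$. This is
their least favorable alternative, and it belongs to their classes when $N$ is
large. So the upper bound holds for these classes too. For bounded $r$,
Lemma~\ref{L1} shows that the power of their nonrandomized test differs from
that of $\hat\phi_T$ by $O(T^{-1/2})$. A test of asymptotic size $\varepsilon$
enters ${\scr K}_\varepsilon$ after multiplication by a factor tending to one.

\bigskip\noindent\textit{Remark 2.} Dachian and Kutoyants formulate the
stationary model \eqref{model}, but write the likelihood of a process with
empty past. For fixed $N$ and bounded $r$ the difference is immaterial. The two
processes can be made to coincide unless a point of the past has a child after
time $0$, and this has probability at most $\rho N/(1-\rho)$. For $N=\infty$
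the difference is essential. They observe that a density vanishing on $[0,T]$
cannot be detected, which is true when the past is empty. Theorem~\ref{T1}
shows that in the stationary model no condition on the support is needed.

\bigskip

We now take $N=\infty$ and study the term of order $T^{-3/4}$ for all tests.
Define the \textsl{gain} of a test over the counting test by
$$
\gamma_T(r,\phi)=T^{3/4}\bigl[B_T(\rho,\phi)-B_T(\rho,\hat\phi_T)\bigr],
\qquad\rho=r/\sqrt T .
$$
Let ${\scr V}$ be the space of bounded measurable functions on $\RR_+$ with
bounded support, and put $v_T(t)=T^{-3/4}v(T^{-3/4}t)$. For $v$ in the set
$\mathcal L^2_+$ of nonnegative square integrable functions, and for $x\ge0$,
put
$$
\lambda_v(x)=\essinf_{t>0}\,[v(t)+xt],\qquad
\Gamma_v(r)=G(r)\Bigl(\lambda_v\bigl((r-z)_+\bigr)-\frac12\|v\|^2\Bigr).
$$
Note that $\lambda_v(0)=0$.

\begin{theorem}
\label{T2}
{\rm(i)} For every nonnegative $v\in{\scr V}$, as $T\to\infty$,
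$$
\sup_{0\le r<\sqrt T}\bigl|\gamma_T(r,\phi_T^{v_T})-\Gamma_v(r)\bigr|
\longrightarrow0 .
$$
{\rm(ii)} Let $\phi_T\in{\scr K}_\varepsilon$ be arbitrary tests. Every
sequence $T\to\infty$ has a subsequence for which there is
$v\in\mathcal L^2_+$ such that
$$
\limsup\gamma_T(r_T,\phi_T)\le\Gamma_v(r)\qquad
\text{whenever }r_T\to r\in(0,\infty).
$$
\end{theorem}

\Proof (i) For $r>3\sqrt{\ln T}$ both terms tend to zero uniformly, the first
one by \eqref{far}. For the other $r$, write an arbitrary density as $h=u_T$
with $u\in{\scr D}_\infty$. By Proposition~\ref{P1},
$T^{3/4}[\Ex_{\rho,h}\phi_T^{v_T}-b_T(\rho)]$ equals
$$
G(r)\Bigl(\int_0^\infty\bigl[v(t)+(r-z)\min(t,T^{1/4})\bigr]u(t)\dd t
-\frac12\|v\|^2\Bigr)+o(1),
$$
uniformly in $r$ and $u$. Let $T$ be so large that $v$ vanishes beyond
$T^{1/4}$. Then the infimum of the integral over $u$ is $\lambda_v(r-z)$ for
$r\ge z$ and $(r-z)T^{1/4}$ for $r<z$. Subtracting the same expression for
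$v=0$ gives the claim.

(ii) Take $g$ as in Lemma~\ref{L4}, with $\phi=\phi_T$ and $K=T^{1/3}$. By
Stirling's formula, $\bar p=T^{-1/2}(\varphi(z)+o(1))$. Put
$$
D_T=\frac{T^{1/4}}{\varphi(z)}\,\tE|g\Delta|,\qquad
\ell_T(u)=\frac{T^{1/4}}{\varphi(z)}\,\tE[g\,W(u_T)],\quad u\in{\scr V}.
$$
These quantities do not involve the past, so they depend neither on $\rho$ nor
on $h$. The map $\ell_T$ is linear. By \eqref{ker2},
$\tE W(u_T)^2=T^{1/4}(\|u\|^2+o(1))$. Hence \eqref{g1} yields
\begin{equation}
\label{ell}
\ell_T(u)\le D_T+\tfrac12\|u\|^2+o(1)\qquad\text{for each }u\in{\scr V}.
\end{equation}

Let $r_T\to r\in(0,\infty)$ and $\rho=r_T/\sqrt T$. We apply
Proposition~\ref{P2}, with $N$ a constant multiple of $T^{3/4}$, to one of the
following alternatives. If $r_T\ge z$, we take $h=u_T$ for a fixed density
$u\in{\scr V}$, and $W=W(u_T)$. If $r_T<z$, we take $h$ uniform on $[T,2T]$,
and $W=0$.

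On $\Omega$ we have $|W+\eta|=O(T^{5/16})=o(T^{1/3})$. So on the part of
$\Omega$ where $|\Delta|>T^{1/3}$, the difference $L-c$ has the sign of
$\Delta$, and the integrand in \eqref{NP} is nonpositive. On the other part,
$L-c=c\,\theta(\Delta+W+\eta)(1+o(1))$ uniformly, and $|\eta|=o(\sigma)$.
Using \eqref{bad} for $\Omega^c$, we bound $\Ex_{\rho,h}(\phi_T-\hat\phi_T)$
from above by
$$
c\,\theta\Bigl(\tE[gW]-\tE|g\Delta|
+o(1)\,\tE\bigl[|g|(|\Delta|+|W|+\sigma)\bigr]\Bigr)+O(T^{-1}).
$$
By \eqref{g2}, $\tE[|g|(|W|+\sigma)]\le\tE|g\Delta|+O(T^{-1/4})$. For the first
alternative $\mu(h)=T^{3/4}\int tu(t)\dd t$. For the second one $\mu(h)=T$,
which is the largest possible value. Thus \eqref{cth} and \eqref{pow1} show
that, up to a term $o(1+D_T)$,
\begin{equation}
\label{gain}
\gamma_T(r_T,\phi_T)\le
\begin{cases}
G(r)\bigl(\ell_T(u)+(r-z)\int tu(t)\dd t-D_T\bigr),&r_T\ge z,\\[2pt]
-G(r)\,D_T,&r_T<z .
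\end{cases}
\end{equation}

Choose a subsequence along which $D_T\to D\in[0,\infty]$. If $D=\infty$, then
\eqref{ell} for $2u$ gives $\ell_T(u)\le D_T/2+O(1)$. The gain then tends to
$-\infty$, and any $v$ will do.

Let $D<\infty$. By \eqref{ell} for $\pm u$, each sequence $\ell_T(u)$ is
bounded. Pass to a further subsequence along which $\ell_T(u)\to\ell(u)$ for
all step functions $u\in{\scr V}$ with rational values and rational jump
points. Applying \eqref{ell} to rational multiples of $u$, we get
$|\ell(u)|\le\sqrt{2D}\,\|u\|$. By the Riesz theorem,
$\ell(u)=\langle v,u\rangle$ for some $v$ with $\|v\|^2\le2D$. In \eqref{gain}
let $u$ run over the uniform densities on intervals with rational ends. By
Lebesgue's differentiation theorem, the infimum of $\int[v(t)+(r-z)t]u(t)\dd t$
is the essential infimum of $v(t)+(r-z)t$. Replacing $v$ by $v_+$ does not
decrease this infimum and does not increase the norm. Hence in both cases of
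\eqref{gain} the upper limit is at most $\Gamma_{v_+}(r)$. \Qed

Introduce, with $x=(r-z)_+$, the functions
$$
\Gamma^*(r)=\frac23\sqrt{2x}\;G(r),\qquad v^r(t)=\bigl(\sqrt{2x}-xt\bigr)_+ .
$$

\begin{theorem}
\label{T3}
{\rm(i)} The loss of the counting test satisfies
$$
\lim_{T\to\infty}\;\sup_{0\le\rho<1}\,
\bigl|T^{3/4}R_T(\rho,\hat\phi_T)-\Gamma^*(\rho\sqrt T)\bigr|=0 .
$$
For fixed $r>0$, the test $\phi_T^{v_T}$ with $v=v^r$ has loss $o(T^{-3/4})$ at
$\rho=r/\sqrt T$.

\noindent{\rm(ii)} The smallest uniform loss satisfies
$$
\lim_{T\to\infty}T^{3/4}\inf_{\phi\in{\scr K}_\varepsilon}\;
\sup_{0\le\rho<1}R_T(\rho,\phi)=\Lambda_\varepsilon:=
\inf_{v\in\mathcal L^2_+}\;\sup_{r>0}\,\bigl[\Gamma^*(r)-\Gamma_v(r)\bigr],
$$
and $0<\Lambda_\varepsilon<\max_r\Gamma^*(r)$.
\end{theorem}

\Proof We first show that for all $v\in\mathcal L^2_+$
\begin{equation}
\label{var}
\Gamma_v(r)\le\Gamma^*(r)-\tfrac12\,G(r)\,\|v-v^r\|^2,
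\end{equation}
with equality for $v=v^r$. For $x=0$ this is the definition. For $x>0$ the
function $v^r$ is a probability density, $\|v^r\|^2=\frac23\sqrt{2x}$, and
$xt=\sqrt{2x}-v^r(t)$ on its support. Therefore
$$
\lambda_v(x)\le\int_0^\infty[v(t)+xt]\,v^r(t)\dd t
=\langle v,v^r\rangle+\sqrt{2x}-\|v^r\|^2,
$$
with equality for $v=v^r$. Subtracting $\|v\|^2/2$ gives \eqref{var}.

(i) It is enough to consider sequences with
$r_T=\rho_T\sqrt T\to r\in[0,\infty]$. If $r$ is $0$ or $\infty$, both terms
tend to zero, the first one by \eqref{upper}. Otherwise Theorem~\ref{T2}(i)
with $v=v^r$ gives $\liminf T^{3/4}R_T(\rho_T,\hat\phi_T)\ge\Gamma^*(r)$. For
the opposite inequality, apply Theorem~\ref{T2}(ii) and \eqref{var} to tests
whose loss at $\rho_T$ is at most $1/T$. The last assertion of (i) follows from
$\Gamma_{v^r}(r)=\Gamma^*(r)$.

(ii) We have
$T^{3/4}R_T(\rho,\phi)=T^{3/4}R_T(\rho,\hat\phi_T)-\gamma_T(r,\phi)$. So by (i)
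and Theorem~\ref{T2}(ii) the lower limit is at least $\Lambda_\varepsilon$. By
(i) and Theorem~\ref{T2}(i), the upper limit is at most the same infimum taken
over nonnegative $v\in{\scr V}$.

These two infima are equal. Indeed, for $v\in\mathcal L^2_+$ put
$\check v=\min(v,K)\chi_{[0,K]}$. Then $\|\check v\|\le\|v\|$ and
$\lambda_{\check v}(x)\ge\min\{\lambda_v(x),K,Kx\}$. Also
$v(t)\ge(\lambda_v(x)-xt)_+$ almost everywhere, whence
$\lambda_v(x)^3\le3x\|v\|^2$. Thus
$$
\Gamma_v(r)-\Gamma_{\check v}(r)\le
G(r)\Bigl((3x\|v\|^2)^{1/3}-K\min(1,x)\Bigr)_+,
$$
and the right side tends to zero uniformly in $r$ as $K\to\infty$.

For $r_2>r_1>z_+$, the bound \eqref{var} and the triangle inequality give
$$
\Lambda_\varepsilon\ge\tfrac18\min\{G(r_1),G(r_2)\}\,\|v^{r_1}-v^{r_2}\|^2>0 .
$$
Finally, for $v=a\chi_{[0,1]}$ we have $\Gamma_v(r)=G(r)(\min(a,x)-a^2/2)$. For
small $a>0$ this is positive on the compact set where
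$\Gamma^*\ge\frac12\max\Gamma^*$, and it is at least $-Ca^2$ elsewhere. Hence
$\Lambda_\varepsilon<\max\Gamma^*$. \Qed

\noindent\textit{Example 1.} For $\varepsilon=0.05$ the maximum of $\Gamma^*$
is about $0.61$ and is attained near $r=2.57$. For $S_*T=1000$ the leading term
of the largest loss of the counting test is therefore about $0.0034$.

\section{Fixed alternative}

For fixed $\rho$ the powers tend to one, and it is more informative to compare
the errors of the second kind.

\begin{theorem}
\label{T4}
For every $\rho\in(0,1)$,
$$
\lim_{T\to\infty}\frac{\ln\bigl(1-B_T(\rho,\hat\phi_T)\bigr)}T
=\lim_{T\to\infty}\frac{\ln\bigl(1-B_T^*(\rho)\bigr)}T=\ln(1+\rho)-\rho .
$$
\end{theorem}

\Proof By Lemma~\ref{L2} both upper limits are at most $\theta-\rho$. For the
lower limits we argue as in Stein's lemma. Let $h$ be uniform on $[0,\sqrt T]$.
Then $\tE|H_t-1|$ is at most $T^{-1/4}$ for $t>\sqrt T$, and at most
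$1+1/(1-\rho)$ for all $t$. Hence
$$
\tE\,|\ln L-\theta X_T+\rho T|\le2\int_0^T\tE|H_t-1|\dd t=o(T),
$$
and $T^{-1}\ln L\to\theta-\rho$ in probability. So for every $\delta>0$,
uniformly in $\phi\in{\scr K}_\varepsilon$,
$$
1-\Ex_{\rho,h}\phi=\tE[(1-\phi)L]\ge
(1-\varepsilon-o(1))\,\ee^{T(\theta-\rho-\delta)} .
$$
This proves the theorem. \Qed

\noindent\textit{Remark 3.} The number $\rho-\ln(1+\rho)$ is the value at $1$
of the known large deviation rate function of $X_T/T$ for a fixed density $h$
(Bordenave and Torrisi (2007)). Theorem~\ref{T4} adds that the counting test
guarantees this exponent over all $h$, and that no test guarantees more.

\section{Discussions}

The counting test needs no condition on the exciting function and no bound on
the distance from the hypothesis. Its uniform loss has the best possible order
$T^{-3/4}$, although the constant can be reduced by counting pairs of events.
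We have no closed form for the best constant $\Lambda_\varepsilon$. For
$N=o(T^{3/4})$, Theorem~\ref{T1} gives the order of the loss of the counting
test, but we have not determined the smallest loss over all tests. All the
results use the knowledge of $S_*$. When $S_*$ is unknown, $X_T$ alone cannot
separate the hypotheses, and the problem is a different one.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Applebaum, D. (2009). \textit{L\'evy Processes and Stochastic Calculus},
2nd ed. Cambridge University Press.

\item Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency
of first and second order. \textit{Internat. Statist. Rev.} \textbf{49},
169--175.

\item Bonnet, A., Dion-Blanc, C. and Sadeler Perrin, M. (2024). Testing
procedures based on maximum likelihood estimation for marked Hawkes processes.
arXiv:2410.05008.

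\item Bordenave, C. and Torrisi, G. L. (2007). Large deviations of Poisson
cluster processes. \textit{Stoch. Models} \textbf{23}, 593--625.

\item Dachian, S. and Kutoyants, Yu. A. (2006). Hypotheses testing: Poisson
versus self-exciting. \textit{Scand. J. Statist.} \textbf{33}, 391--408.
arXiv:0903.4636.

\item Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized
maximum likelihood and semiparametric second-order efficiency. \textit{Ann.
Statist.} \textbf{34}, 169--201.

\item Fazli, Kh. (2007). Power loss for inhomogeneous Poisson processes.
arXiv:0706.4334.

\item Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2011). Adaptive tests of
homogeneity for a Poisson process. \textit{Ann. Inst. H. Poincar\'e Probab.
Statist.} \textbf{47}, 176--213.

\item Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting
point processes. \textit{Biometrika} \textbf{58}, 83--90.

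\item Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a
self-exciting process. \textit{J. Appl. Probab.} \textbf{11}, 493--503.

\item Herrera-Mar\'in, M. (2026). Minimax and adaptive inference for branching
ratios under long memory. arXiv:2609.38267.

\item Jacod, J. (1975). Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales. \textit{Z. Wahrsch.
Verw. Gebiete} \textbf{31}, 235--253.

\item Kling, J. C. F. and Vetter, M. (2024). On goodness-of-fit testing for
self-exciting point processes. arXiv:2407.09130.

\item Last, G. and Penrose, M. (2018). \textit{Lectures on the Poisson
Process}. Cambridge University Press.

\item Lotz, A. (2024). A sparsity test for multivariate Hawkes processes.
arXiv:2405.08640.

\item Pfanzagl, J. and Wefelmeyer, W. (1978). An asymptotically complete class
of tests. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{45}, 49--72.
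\end{list}

\end{document}
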